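# When C- and M-stationarity coincide: comparison of optimality systems for obstacle problems in Dirichlet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare stationarity systems for the optimal control of the obstacle problem in a regular symmetric Dirichlet space that embeds compactly into $L^2$. Suppose that the points of the biactive set have capacity zero, as they do in $H_0^1(\Omega)$ for $d\ge2$. We prove a theorem of Lyapunov type for the multipliers and draw three consequences. For finite-dimensional control sets, C-stationarity is equivalent to M-stationarity. For arbitrary closed convex control sets, the C-stationary points are exactly the limits of local minimizers under perturbations of the objective and the load. Finally, an explicit defect measures the exact loss of strong convergence in the limiting normal cone, and this orders all five multiplier cones.

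**Keywords:** obstacle problem, Dirichlet form, C-stationarity, M-stationarity, limiting normal cone

**MSC:** 49K20, 49J52, 31C25, 90C33

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u)\\
\text{w.r.t.}\quad & (y,u,\lambda)\in V\times L^2(m)\times V^\star\\
\text{such that}\quad & (y,\lambda)\in\mathbb K,\quad Ay+\lambda=u+f,\quad u\in U_{\rm ad}.
\end{aligned}\tag{1.1}
$$

The space $V$ is a Dirichlet space of functions on a set $X$, compactly embedded in $L^2(m)$, and $A:V\to V^\star$ is its Riesz map. The precise assumptions are in Section 2. The model case is $V=H_0^1(\Omega)$ and $A=-\Delta$ on a bounded open set $\Omega\subset\mathbb R^d$. The objective $J$ is continuously Fréchet differentiable, $f\in V^\star$, the set $U_{\rm ad}\subset L^2(m)$ is closed and convex, and

$$\mathbb K:=\{(y,\lambda)\in V\times V^\star\mid y\ge0,\ \lambda\le0,\ \langle\lambda,y\rangle=0\}.$$

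A feasible point $(\bar y,\bar u,\bar\lambda)$ is called *$\sharp$-stationary* if there is $w\in V$, the negative of the adjoint state, with

$$
\big(Aw-J_y(\bar y,\bar u),\,w\big)\in\mathcal N^\sharp(\bar y,\bar\lambda),\qquad -w-J_u(\bar y,\bar u)\in\mathcal N_{U_{\rm ad}}(\bar u).\tag{1.2}
$$

Here $\mathcal N^\sharp$ is one of the cones $\mathcal N^{\rm strong}$, $\mathcal N^{\rm M}$, $\mathcal N^{\rm C}$, $\mathcal N^{\rm weak}$ of Section 4, or the limiting normal cone $\mathcal N^{\lim}$ to $\mathbb K$.

For the model case, these cones were compared in [Harder, G. Wachsmuth, 2017, Theorems 5.6, 5.7]. It was shown there that

$$\mathcal N^{\rm strong}\subset\mathcal N^{\rm M}\subset\mathcal N^{\rm C}\subset\mathcal N^{\rm weak},\qquad \mathcal N^{\rm M}\subset\mathcal N^{\lim}\subset\mathcal N^{\rm weak},$$

and that the first chain is strict if the biactive set $\mathcal B$ has positive capacity. Lower estimates for $\mathcal N^{\lim}$ in dimension $d\ge2$ were obtained by homogenization in [Harder, G. Wachsmuth, 2018], see also [Harder, 2020]. A further system, which uses relaxed Dirichlet problems and implies C-stationarity, was introduced in [Rauls, G. Wachsmuth, 2020], see also [Alphonse, G. Wachsmuth, 2025].

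Since $w$ in (1.2) need not be unique, different cones can produce the same stationary points. We therefore compare both the cones and the stationary points. The outcome depends on which of the following conditions holds.

- **(P)** Every point of $\mathcal B$ has capacity zero.
- **(E)** The space $V$ embeds compactly into $C_0(X)$.

In the model case, (P) holds for $d\ge2$ and (E) holds for $d=1$. Under (P), we prove the following.

1. If $U_{\rm ad}$ is finite-dimensional, the five notions collapse to three:
$$\text{strong}\ \Longrightarrow\ \text{M}\iff\text{C}\ \Longrightarrow\ \text{limiting}\iff\text{weak}.$$
For general $U_{\rm ad}$, C-stationarity is equivalent to M-stationarity on all finite-dimensional sections of $U_{\rm ad}$ (Theorem 5.5).
2. A feasible point is C-stationary if and only if it is a limit of local minimizers of problems in which $f$ and $J$ are slightly perturbed (Theorem 5.6).
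3. For $(\nu,w)\in\mathcal N^{\rm weak}$, the infimum of $\liminf\|\nu_n-\nu\|\,\|w_n-w\|$ over all weak approximations by Fréchet normals equals an explicit defect $D(\nu,w)$ (Theorem 5.3). If $\operatorname{cap}(\mathcal B)>0$, this leads to the single chain (Theorem 5.4)
$$\mathcal N^{\rm strong}\subsetneq\mathcal N^{\rm M}\subsetneq\mathcal N^{\rm C}\subsetneq\mathcal N^{\lim}\subsetneq\mathcal N^{\rm weak}.$$

Under (E), both equivalences in the first display can fail, and the limits of local minimizers are the M-stationary points. The two cases cover the Signorini problem and the fractional Laplacian $(-\Delta)^s$ for all $s\in(0,1)$ and all dimensions. Without (P) or (E), we show that the relaxed Dirichlet system is equivalent to C-stationarity (Theorem 4.2).

The main tool is Theorem 5.1. Under (P), it turns a C-multiplier into an M-multiplier while preserving the adjoint equation and finitely many linear functionals *exactly*. Its approximate counterpart is the density of perforated domains among relaxed Dirichlet problems, see [Dal Maso, Mosco, 1987] and, for a class of strongly local forms, [Biroli, Tchou, 2000]. Our proof constructs no perforations. It follows the extreme point idea in the proof of Lyapunov's convexity theorem in [Lindenstrauss, 1966]. A variation of the density of a capacitary measure, as used below, also appears in [Buttazzo, Velichkov, 2017].

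Sections 2 and 3 contain the setting and some lemmas on Dirichlet spaces. The stationarity systems are described in Section 4 and compared in Section 5.

## 2 Notation and preliminaries

**Dirichlet spaces.** Let $X$ be a locally compact separable metric space and $m$ a finite Radon measure with full support. Let $(\mathcal E,V)$ be a regular symmetric Dirichlet form on $L^2(m)$. Regularity means that $V\cap C_c(X)$ is dense in $V$ and in $C_0(X)$. We assume throughout that $V$ is a Hilbert space under $\|v\|:=\mathcal E(v,v)^{1/2}$ and that $V\hookrightarrow L^2(m)$ is compact. In particular, $V$ is separable.

We write $K:=V_+$, $V_+^\star:=-K^\circ$ and $V_b:=V\cap L^\infty(m)$. The symbols $\wedge,\vee$ denote the pointwise minimum and maximum, and $v=v^+-v^-$. Sets of capacity zero are called polar, and "q.e." means outside a polar set.

Besides $H_0^1(\Omega)$, we have two examples in mind.

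- The closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$, $0<s<1$, with $A=(-\Delta)^s$ and $\Omega$ bounded and open. Points are polar if $2s\le d$, and (E) holds if $2s>d$.
- The space $H^{1/2}(\partial\Omega)$ for a bounded Lipschitz domain in dimension $d\ge2$, normed by the least $H^1(\Omega)$-norm of an extension. This gives the Signorini problem for $-\Delta+1$. Points are polar.

We use the following facts. For (F1)–(F4), see [Fukushima, Oshima, Takeda, 2011, Sections 1.4, 2.1, 2.2, 4.6]. For (F5), see [Mignot, 1976, Section 3].

**(F1)** If $T:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $T(0)=0$, then $T(v)\in V$ and $\|T(v)\|\le\|v\|$ for $v\in V$. The space $V_b$ is an algebra, with $\|uv\|\le\|u\|_\infty\|v\|+\|v\|_\infty\|u\|$. For $v\in K$, the function $(v-c)^+$ tends in $V$ to $v$ as $c\searrow0$ and to $0$ as $c\to\infty$.

**(F2)** Each $v\in V$ has a quasi-continuous Borel representative, which we always use. Convergent sequences in $V$ have q.e. convergent subsequences. If $v\ge0$ a.e. on a quasi-open set, then $v\ge0$ q.e. on it. For a compact polar set $F$, there are $v_n\in V\cap C_c(X)$ with $\chi_F\le v_n\le1$ and $\|v_n\|\to0$.

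**(F3)** Each $\sigma\in V_+^\star$ is a Radon measure that vanishes on polar sets, and $\langle\sigma,v\rangle=\int v\,d\sigma$ for $v\in V$. Every non-polar Borel set has a compact subset carrying a non-zero $\sigma\in V_+^\star$.

**(F4)** Up to a polar set, every quasi-open set equals $\{v>0\}$ for some $v\in V$ with $0\le v\le1$. Every $\lambda\in K^\circ$ has a quasi-closed fine support, such that $\langle\lambda,|v|\rangle=0$ if and only if $v=0$ q.e. on $\text{f-supp}(\lambda)$.

**(F5)** For $(y,\lambda)\in\mathbb K$, the closure of $\mathcal R_K(y):=\bigcup_{t>0}t(K-y)$ is
$$\mathcal T_K(y)=\{z\in V\mid z\ge0\text{ q.e. on }\{y=0\}\}=(K^\circ\cap y^\perp)^\circ .$$
The set $\mathcal R_K(y)\cap\lambda^\perp$ is dense in the critical cone $\mathcal K(y,\lambda):=\mathcal T_K(y)\cap\lambda^\perp$.

Two standard consequences of (F1) are

$$\mathcal E(a,b)\le0\quad\text{if }a\wedge b=0,\qquad\qquad \|(v-c)^+\|^2\le\mathcal E\big(v,(v-c)^+\big)\quad\text{if }c\ge0.\tag{2.1}$$

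**Normal cones.** The Fréchet normal cone $\widehat{\mathcal N}(y,\lambda)$ consists of all $(\nu,w)\in V^\star\times V$ with

$$\langle\nu,y'-y\rangle+\langle\lambda'-\lambda,w\rangle\le o(\|y'-y\|+\|\lambda'-\lambda\|)\qquad\text{for }(y',\lambda')\in\mathbb K.$$

An *approximating sequence* for $(\nu,w)$ at $(\bar y,\bar\lambda)$ is a sequence $(\nu_n,w_n)\in\widehat{\mathcal N}(y_n,\lambda_n)$ with $\mathbb K\ni(y_n,\lambda_n)\to(\bar y,\bar\lambda)$ and $(\nu_n,w_n)\rightharpoonup(\nu,w)$. The cone $\mathcal N^{\lim}(\bar y,\bar\lambda)$ consists of the pairs that have such a sequence.

The next formula is known, cf. [Harder, G. Wachsmuth, 2017, (2.1)] and the references given there.

**Lemma 2.1.** *We have $\widehat{\mathcal N}(y,\lambda)=\mathcal K(y,\lambda)^\circ\times\mathcal K(y,\lambda)$.*

*Proof.* "$\subset$": For small $t>0$, the set $\mathbb K$ contains $(y+tz,\lambda)$ if $z\in\mathcal R_K(y)\cap\lambda^\perp$. It contains $(y,\lambda+t\eta)$ if $\eta\in K^\circ\cap y^\perp$ or $\eta=-\lambda$. Now use (F5).

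"$\supset$": Let $(y+t_nz_n,\lambda+t_n\eta_n)\in\mathbb K$ with $t_n\searrow0$ and $(z_n,\eta_n)\rightharpoonup(z,\eta)$. Then $z\in\mathcal T_K(y)$ and $\eta\in(K\cap\lambda^\perp)^\circ$. Complementarity gives $\langle\lambda,z\rangle+\langle\eta,y\rangle=0$. Both terms are non-positive, so both vanish. Hence $z\in\mathcal K(y,\lambda)$ and, by (F5), $\eta\in\mathcal K(y,\lambda)^\circ$. Weak compactness of bounded sets gives the claim. ∎

## 3 Lattice operations and quasi-open sets

### 3.1 Lattice operations

Parts (a) and (c) of the first lemma are well known.

**Lemma 3.1.**

*(a) The lattice operations on $V$ are weakly sequentially continuous.*

*(b) If $a_n\rightharpoonup a$, $b_n\rightharpoonup b$ and $a_n\wedge b_n=0$, then $\limsup\mathcal E(a_n,b_n)\le\mathcal E(a,b)$.*

*(c) The lattice operations are norm continuous.*

*(d) Let $z\in V$, $K\ni e_n\rightharpoonup0$ and $z_n:=(z^+-e_n)^+-(z^--e_n)^+$. Then $z_n\rightharpoonup z$ and $\|z_n-z\|\le\|e_n\|+o(1)$.*

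*Proof.* (a): If $v_n\rightharpoonup v$, then $v_n^+$ is bounded in $V$ and converges to $v^+$ in $L^2(m)$.

(b): By (a), $a\wedge b=0$, $a_n':=a_n\wedge a\rightharpoonup a$ and $b_n':=b_n\wedge b\rightharpoonup b$. We apply (2.1) to the pairs $(a_n-a_n',b_n)$, $(a_n',b_n-b_n')$ and $(a-a_n',b-b_n')$. This gives
$$\mathcal E(a_n,b_n)\le\mathcal E(a_n',b_n')\le\mathcal E(a,b_n')+\mathcal E(a_n',b)-\mathcal E(a,b)\to\mathcal E(a,b).$$

(c): Let $v_n\to v$. Since $\|v_n^+\|^2=\mathcal E(v_n,v_n^+)+\mathcal E(v_n^-,v_n^+)$, parts (a) and (b) give $\limsup\|v_n^+\|\le\|v^+\|$. Hence $v_n^+\to v^+$.

(d): The functions $a_n:=z^+\wedge e_n$, $b_n:=z^-\wedge e_n$ and $s_n:=a_n+b_n=|z|\wedge e_n$ tend weakly to zero, and $z-z_n=a_n-b_n$. From $\mathcal E(|z|-s_n,e_n-s_n)\le0$ we get $\|s_n\|^2\le\mathcal E(s_n,e_n)+o(1)$, hence $\|s_n\|^2\le\|e_n\|^2+o(1)$. From $\mathcal E(a_n,z^--b_n)\le0$ we get $-\mathcal E(a_n,b_n)\le o(1)$. Thus
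$$\|z-z_n\|^2=\|s_n\|^2-4\,\mathcal E(a_n,b_n)\le\|e_n\|^2+o(1).\qquad∎$$

### 3.2 Functionals on quasi-open sets

For a quasi-open set $O$, let $V(O):=\{v\in V\mid v=0\text{ q.e. on }X\setminus O\}$. For $\nu\in V^\star$, we say that *$\nu\le0$ on $O$* if $\langle\nu,z\rangle\le0$ for all $z\in V(O)_+$. The phrases "$\nu\ge0$ on $O$" and "$\nu=0$ on $O$" are defined in the same way. For Sobolev spaces, results like the next two lemmas can be found in [Kilpeläinen, Malý, 1992].

**Lemma 3.2.** *Let $v_1,\dots,v_k\in K$ and $z\in V(\bigcup_i\{v_i>0\})_+$. Then $z$ is a norm limit of sums $z_1+\dots+z_k\le z$, where each $z_i$ is a bounded element of $V(\{\varepsilon<v_i<1/\varepsilon\})_+$ and $\varepsilon>0$ depends on the sum.*

*Proof.* Put $s_i:=v_1+\dots+v_i$ and $s_0:=0$. By (F5), $-z\in\mathcal T_K(s_k)$. So $z$ is a limit of functions $r\le Cs_k$, with $C>0$ depending on $r$. By Lemma 3.1 (c), we may replace $r$ by $r^+\wedge z$. Then $r=\sum_i r_i$, where $r_i:=r\wedge Cs_i-r\wedge Cs_{i-1}$ satisfies $0\le r_i\le Cv_i$. With $a_i:=(r_i-\delta)^+$, set
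$$z_i:=a_i\wedge(M-v_i)^+=a_i-(a_i+v_i-M)^++(v_i-M)^+ .$$
This function is bounded and vanishes outside $\{\delta/C<v_i<M\}$. By (F1), it tends to $r_i$ if first $M\to\infty$ and then $\delta\searrow0$. ∎

We will use two consequences without further mention. First, a sign condition on finitely many quasi-open sets also holds on their union. Second, for $v\in K$, we have $\nu\le0$ on $\{v>0\}$ as soon as $\langle\nu,z\rangle\le0$ for all $z\in V$ with $0\le z\le v$.

**Lemma 3.3.** *Let $O$ be quasi-open and let $\xi\in V^\star$ satisfy $\xi\ge0$ on $O$. Then there is a Borel measure $\sigma$, carried by $O$ and vanishing on polar sets, with $\langle\xi,z\rangle=\int z\,d\sigma$ for all $z\in V(O)_+$.*

*Proof.* Write $O=\{\psi>0\}$ as in (F4), and put $T(v):=\langle\xi,\psi v\rangle$ for $v\in V_b$. This functional is positive and $|T(v)|\le\|v\|_\infty\langle\xi,\psi\rangle$. By regularity, there is a finite Radon measure $\rho$ with $T(v)=\int v\,d\rho$ on $V\cap C_c(X)$.

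If $v_n\to v$ in $V$ and $\sup_n\|v_n\|_\infty<\infty$, then $\psi v_n\rightharpoonup\psi v$ by (F1), so $T(v_n)\to T(v)$. By (F2), $\rho$ therefore vanishes on compact polar sets, and thus on all polar sets. Every $v\in V_b$ is the limit, in $V$ and q.e., of a uniformly bounded sequence in $V\cap C_c(X)$. Hence $T(v)=\int v\,d\rho$ on $V_b$.

Set $\sigma:=\chi_O\,\psi^{-1}\rho$. If $z\in V(\{\psi>\varepsilon\})$ is bounded, then $z/(\psi\vee\varepsilon)\in V_b$ by (F1), and so $\langle\xi,z\rangle=\int z\,d\sigma$. By Lemma 3.2, a general $z\in V(O)_+$ is the limit, in $V$ and q.e., of such functions $z_n$ with $0\le z_n\le z$. Fatou's lemma and $z_n\le z$ give $\int z_n\,d\sigma\to\int z\,d\sigma$. ∎

## 4 Stationarity systems for (1.1)

We fix $(\bar y,\bar\lambda)\in\mathbb K$ and the sets
$$\mathcal I:=\{\bar y>0\},\qquad\mathcal A:=\{\bar y=0\},\qquad\mathcal A_s:=\text{f-supp}(\bar\lambda),\qquad\mathcal B:=\mathcal A\setminus\mathcal A_s .$$
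They are defined up to polar sets, and we take Borel versions with $\mathcal A_s\subset\mathcal A$. Cones without an argument are taken at $(\bar y,\bar\lambda)$.

### 4.1 Weak and strong stationarity

The largest and the smallest cone are
$$\mathcal N^{\rm weak}:=\{(\nu,w)\in V^\star\times V\mid \nu=0\text{ on }\mathcal I,\ w=0\text{ q.e. on }\mathcal A_s\},$$
$$\mathcal N^{\rm strong}:=\mathcal K(\bar y,\bar\lambda)^\circ\times\mathcal K(\bar y,\bar\lambda)=\widehat{\mathcal N}(\bar y,\bar\lambda).$$

### 4.2 C-stationarity

We set
$$\mathcal N^{\rm C}:=\{(\nu,w)\in\mathcal N^{\rm weak}\mid \nu\le0\text{ on }\{w>0\},\ \nu\ge0\text{ on }\{w<0\}\}.$$
Every $(\nu,w)\in\mathcal N^{\rm C}$ satisfies $\langle\nu,w\rangle\le0$, and therefore
$$\|w\|\le\|Aw-\nu\|.\tag{4.1}$$
The next lemma shows that in the model case this is the cone of [Harder, G. Wachsmuth, 2017, Section 5.2], which goes back to [Schiela, D. Wachsmuth, 2013]. The commutator estimate in the proof is of a kind used for Markov uniqueness, cf. [Cattiaux, Fradon, 1996].

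**Lemma 4.1.** *Let $V=H_0^1(\Omega)$ and $(\nu,w)\in\mathcal N^{\rm weak}$. Then $(\nu,w)\in\mathcal N^{\rm C}$ if and only if $\langle\nu,w\varphi\rangle\le0$ for all $\varphi\in W^{1,\infty}(\Omega)_+$.*

*Proof.* "$\Rightarrow$": Test with $w^\pm\varphi\in V(\{\pm w>0\})_+$.

"$\Leftarrow$": Let $z\in V(\{\varepsilon<w<1/\varepsilon\})_+$ be bounded. Put $\varphi:=z/(w\vee\varepsilon)\in V_b$ and $\psi:=(|w|-1/\varepsilon)^+$, both extended by zero. Then $w\varphi=z$ and $\psi\varphi=0$. Let $\varphi_\delta:=\eta_\delta*\varphi\ge0$ be a standard mollification. We have
$$\psi(x)\nabla\varphi_\delta(x)=\int\nabla\eta_\delta(t)\,\varphi(x-t)\,\big(\psi(x)-\psi(x-t)\big)\,dt,$$
so $\|\psi\nabla\varphi_\delta\|_{L^2}\le C\|\varphi\|_\infty\|\nabla\psi\|_{L^2}$ with $C$ independent of $\delta$. Since $|w|\le\psi+1/\varepsilon$, the functions $w\varphi_\delta$ are bounded in $V$. Thus $w\varphi_\delta\rightharpoonup z$ and $\langle\nu,z\rangle\le0$. By Lemma 3.2, $\nu\le0$ on $\{w>0\}$. The same argument applies to $(-\nu,-w)$. ∎

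We call a Borel measure $\mu$ with values in $[0,\infty]$ *admissible* if it vanishes on polar sets and on $\mathcal I$, and if all functions in $V_\mu:=V\cap L^2(\mu)$ vanish q.e. on $\mathcal A_s$. By (F2), $V_\mu$ is a Hilbert space with inner product $\mathcal E(u,v)+\int uv\,d\mu$.

**Theorem 4.2.** *A pair $(\nu,w)$ belongs to $\mathcal N^{\rm C}$ if and only if there is an admissible $\mu$ with*
$$w\in V_\mu,\qquad\langle\nu,v\rangle=-\int wv\,d\mu\quad\forall v\in V_\mu.\tag{4.2}$$

*Proof.* "$\Leftarrow$": Functions in $V(\mathcal I)$ vanish $\mu$-a.e., so $(\nu,w)\in\mathcal N^{\rm weak}$. Every $z\in V$ with $0\le z\le w^\pm$ lies in $V_\mu$, and (4.2) gives the sign conditions.

"$\Rightarrow$": By Lemma 3.3, let $\sigma_+$ represent $-\nu$ on $\{w>0\}$ and let $\sigma_-$ represent $\nu$ on $\{w<0\}$. Testing with $\bar y\wedge w^\pm$ shows $\sigma_\pm(\mathcal I)=0$. Put $Z:=\mathcal A\cap\{w=0\}$ and
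$$\mu:=|w|^{-1}(\sigma_++\sigma_-)+\infty_Z,$$
where $\infty_Z(B)$ is $0$ if $B\cap Z$ is polar and $\infty$ otherwise. Then $\mu$ is admissible and $\int w^2d\mu=-\langle\nu,w\rangle<\infty$.

The identity in (4.2) holds for non-negative $v$ in each of $V(\mathcal I)$, $V(\{w>0\})$ and $V(\{w<0\})$. A general $v\in(V_\mu)_+$ vanishes q.e. on $Z$. By Lemma 3.2, it is the limit, in $V$ and q.e., of sums of such functions, and these sums are bounded by $v$. Dominated convergence with the majorant $|w|v$ finishes the proof. ∎

With $\nu=Aw-J_y$, condition (4.2) is the relaxed Dirichlet problem $Aw+\mu w=J_y$. Thus the measure formulation of the system in [Rauls, G. Wachsmuth, 2020] is equivalent to C-stationarity. The additional regularity of $\mu$ required there is obtained by passing to an equivalent measure, see [Dal Maso, 1987, Section 3].

### 4.3 M-stationarity

Following [G. Wachsmuth, 2016], we write $(\nu,w)\in\mathcal N^{\rm M}$ if there is a disjoint decomposition $\mathcal B=\hat{\mathcal I}\cup\hat{\mathcal B}\cup\hat{\mathcal A}_s$ such that $(\nu,w)\in\hat{\mathcal K}^\circ\times\hat{\mathcal K}$, where
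$$\hat{\mathcal K}:=\{z\in V\mid z\ge0\text{ q.e. on }\hat{\mathcal B},\ z=0\text{ q.e. on }\mathcal A_s\cup\hat{\mathcal A}_s\}.$$
Clearly $\mathcal N^{\rm M}\subset\mathcal N^{\rm weak}$, and the choice $\hat{\mathcal B}=\mathcal B$ shows $\mathcal N^{\rm strong}\subset\mathcal N^{\rm M}$. We define the *defect* of $(\nu,w)\in\mathcal N^{\rm weak}$ by
$$D(\nu,w):=\sup\{\langle\nu,z\rangle\mid z\in V,\ -w^-\le z\le|w|\text{ q.e. on }\mathcal A\}\in[0,\infty].\tag{4.3}$$
Its finite-dimensional analogue is $\sum_{w_i>0}w_i\nu_i^++\sum_{w_i<0}|w_i\nu_i|$.

**Lemma 4.3.** *For $(\nu,w)\in\mathcal N^{\rm weak}$, the following are equivalent.*

*(i) $(\nu,w)\in\mathcal N^{\rm M}$.*

*(ii) $\nu\le0$ on $\{w>0\}$ and $\nu=0$ on $\{w<0\}$.*

*(iii) $\langle\nu,z\rangle\le0$ whenever $z\ge0$ q.e. on $\mathcal A\cap\{w>0\}$ and $z=0$ q.e. on $\mathcal A\cap\{w=0\}$.*

*(iv) $D(\nu,w)=0$.*

*In particular, $\mathcal N^{\rm M}\subset\mathcal N^{\rm C}$.*

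*Proof.* If $w\in\hat{\mathcal K}$, then $\hat{\mathcal K}$ contains $V(\{w>0\})_+$ and $V(\{w<0\})$. So (i) implies (ii). For $z$ as in (iii), we have $z^+\in V(\mathcal I\cup\{w\ne0\})$ and $z^-\in V(\mathcal I\cup\{w<0\})$. So (ii) implies (iii). Decomposing $\mathcal B$ according to the sign of $w$ shows that (iii) implies (i). Every $z$ in (4.3) is allowed in (iii), so (iii) implies (iv). Finally, (iv) implies (ii) by testing with $0\le z\le w^+$ and with $|z|\le w^-$. ∎

The next lemma adapts [Harder, G. Wachsmuth, 2017, Theorem 5.3] and its proof.

**Lemma 4.4.** *Every $(\nu,w)\in\mathcal N^{\rm M}$ has a norm convergent approximating sequence.*

*Proof.* For $\delta>0$, consider the quasi-open set $Z_\delta:=\{\bar y<\delta\}\cap\{|w|<\delta\}$ and
$$w_\delta:=(w^+-\delta)^+-(w^--\delta)^+,\qquad y_\delta:=(\bar y-\delta)^++\delta w_\delta^-,\qquad\lambda_\delta:=\bar\lambda-\delta\chi_{Z_\delta}m.$$
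These converge to $w,\bar y,\bar\lambda$ as $\delta\searrow0$. Both $y_\delta$ and $w_\delta$ vanish q.e. on $\mathcal A_s\cup Z_\delta$, and $w_\delta\ge0$ on $\{y_\delta=0\}$. Hence $(y_\delta,\lambda_\delta)\in\mathbb K$ and $w_\delta\in\mathcal K(y_\delta,\lambda_\delta)$.

Let $z\in\mathcal K(y_\delta,\lambda_\delta)$. Then $z\ge0$ q.e. on $Z_\delta\cup(\mathcal A\cap\{w\ge0\})$. From $\langle\lambda_\delta,z\rangle=0$ we get $z=0$ a.e., hence q.e., on $Z_\delta\supset\mathcal A\cap\{w=0\}$. Lemma 4.3 (iii) gives $\langle\nu,z\rangle\le0$. By Lemma 2.1, $(\nu,w_\delta)\in\widehat{\mathcal N}(y_\delta,\lambda_\delta)$. ∎

### 4.4 Weak limits of multipliers

**Lemma 4.5.** *Let $\mathbb K\ni(y_n,\lambda_n)\to(\bar y,\bar\lambda)$ and $\mathcal N^{\rm weak}(y_n,\lambda_n)\ni(\nu_n,w_n)\rightharpoonup(\nu,w)$.*

*(a) We have $(\nu,w)\in\mathcal N^{\rm weak}$.*

*(b) If $(\nu_n,w_n)\in\mathcal N^{\rm C}(y_n,\lambda_n)$ and $Aw_n-\nu_n$ converges in norm, then $(\nu,w)\in\mathcal N^{\rm C}$.*

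*(c) If $(\nu_n,w_n)\in\mathcal N^{\rm M}(y_n,\lambda_n)$, then $D(\nu,w)\le\liminf\|\nu_n-\nu\|\,\|w_n-w\|$.*

*(d) If $(\nu_n,w_n)\in\mathcal N^{\rm M}(y_n,\lambda_n)$ and (E) holds, then $(\nu,w)\in\mathcal N^{\rm M}$.*

In the model case, (a) and (d) are known, see [G. Wachsmuth, 2016] and [Harder, G. Wachsmuth, 2017, (5.5), Theorem 5.4].

*Proof.* (a): By Lemma 3.1, $\langle\bar\lambda,|w|\rangle=\lim\langle\lambda_n,|w_n|\rangle=0$. For $0\le z\le\bar y$, we have $z\wedge y_n\to z$, so $\langle\nu,z\rangle=\lim\langle\nu_n,z\wedge y_n\rangle=0$.

(b): Let $0\le z\le w^+$ and $z_n:=z\wedge w_n^+\rightharpoonup z$. We have $w_n=z_n+(w_n-z)^+-w_n^-$ and $(w_n-z)^+\wedge(z-z_n)=0$. By (2.1),
$$\mathcal E(w_n,z_n)\ge\|z_n\|^2+\mathcal E\big((w_n-z)^+,z\big)-\mathcal E(w_n^-,z_n).$$
Since $w=z+(w-z)^+-w^-$, Lemma 3.1 (a), (b) yield $\mathcal E(w,z)\le\liminf\mathcal E(w_n,z_n)$. On the other hand, $\langle\nu_n,z_n\rangle\le0$ gives
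$$\mathcal E(w_n,z_n)\le\langle Aw_n-\nu_n,z_n\rangle\to\langle Aw-\nu,z\rangle .$$
Thus $\langle\nu,z\rangle\le0$. The same argument applies to $(-\nu_n,-w_n)$.

(c): Let $z$ be as in (4.3). Replacing $z$ by $(-w^-)\vee(z\wedge|w|)$ changes it by an element of $V(\mathcal I)$. So we may assume $-w^-\le z\le|w|$ on all of $X$. Put $e_n:=|w_n-w|\rightharpoonup0$ and define $z_n$ as in Lemma 3.1 (d). Then $-w_n^-\le z_n\le|w_n|$, so $\langle\nu_n,z_n\rangle\le0$ by Lemma 4.3. Therefore
$$\langle\nu,z\rangle\le\langle\nu_n,z-z_n\rangle+o(1)=\langle\nu_n-\nu,z-z_n\rangle+o(1)\le\|\nu_n-\nu\|\,\|w_n-w\|+o(1).$$

(d): Now $w_n\to w$ uniformly. Hence $\{\pm w>\varepsilon\}\subset\{\pm w_n>0\}$ for large $n$. It follows that $\nu\le0$ on $\{w>\varepsilon\}$ and $\nu=0$ on $\{w<-\varepsilon\}$ for all $\varepsilon>0$. Apply Lemmas 3.2 and 4.3. ∎

For $g\in V^\star$, put
$$W^\sharp(g):=\{w\in V\mid(Aw-g,w)\in\mathcal N^\sharp\}.$$
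By (4.1) and Lemma 4.5, the set $W^{\rm C}(g)$ is weakly sequentially compact in $V$, hence compact in $L^2(m)$. The same holds for its closed convex subset $W^{\rm strong}(g)$ and, under (E), for $W^{\rm M}(g)$.

## 5 Comparison

### 5.1 A theorem of Lyapunov type

**Theorem 5.1.** *Let $g\in V^\star$, $w_0\in W^{\rm C}(g)$, and let $L:V\to\mathbb R^N$ be bounded and linear. Then there is $w\in W^{\rm C}(g)$ with $Lw=Lw_0$ such that $\nu:=Aw-g$ coincides on $\{w\neq0\}$ with a linear combination of at most $N$ Dirac measures at non-polar points of $\mathcal B$.*

*If (P) holds, then $\nu=0$ on $\{w\ne0\}$. In particular,*
$$L\big(W^{\rm M}(g)\big)=L\big(W^{\rm C}(g)\big).$$

*Proof.* The set $W:=\{w\in W^{\rm C}(g)\mid Lw=Lw_0\}$ is non-empty and compact in $L^2(m)$. Let $w$ maximize the $L^2(m)$-norm on $W$. By the parallelogram identity,
$$w+h\in W\ \text{ and }\ w-h\in W\quad\Longrightarrow\quad h=0.\tag{5.1}$$
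Let $\mu$ be the measure of Theorem 4.2 for $(\nu,w)$. Fix $\varepsilon>0$ and put $F:=\{|w|>\varepsilon\}$. Since $w\in L^2(\mu)$, we have $\mu(F)<\infty$. For $\phi\in L^\infty(F,\mu)$, extended by zero, let $h_\phi\in V_\mu$ be the unique solution of
$$\mathcal E(h_\phi,v)+\int(h_\phi-\phi)\,v\,d\mu=0\qquad\forall v\in V_\mu.\tag{5.2}$$

*Step 1: $|h_\phi|\le c:=\|\phi\|_\infty$ q.e.* We test (5.2) with $v:=(h_\phi-c)^+\in V_\mu$. The integral is non-negative, so (2.1) gives $\|v\|^2\le\mathcal E(h_\phi,v)\le0$. The lower bound follows by changing the sign of $\phi$.

*Step 2: if $\|\phi\|_\infty\le\varepsilon/3$, then $w':=w+h_\phi\in W^{\rm C}(g)$.* By Step 1, $|w'|\ge2\varepsilon/3$ q.e. on $F$. Define $\kappa:=1-\phi/w'$ on $F$ and $\kappa:=1$ elsewhere. Then $1/2\le\kappa\le3/2$ $\mu$-a.e. Hence $\mu':=\kappa\mu$ is admissible and $V_{\mu'}=V_\mu$. By (4.2) and (5.2),
$$\langle Aw'-g,v\rangle=-\int(w'-\phi)\,v\,d\mu=-\int w'v\,d\mu'\qquad\forall v\in V_{\mu'}.$$
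Theorem 4.2 gives the claim.

*Step 3: the linear map $\phi\mapsto Lh_\phi$ is injective.* Let $Lh_\phi=0$. After scaling, $\|\phi\|_\infty\le\varepsilon/3$. By Step 2, $w\pm h_\phi\in W$, so $h_\phi=0$ by (5.1). For $\varphi\in V\cap C_c(X)$, we test (5.2) with $(|w|\wedge\varepsilon)\varphi\in V_\mu$ and obtain $\int_F\phi\varphi\,d\mu=0$. By regularity, the finite signed measure $\phi\mu$ vanishes. Thus $\phi=0$.

*Step 4: conclusion.* By Step 3, $\dim L^\infty(F,\mu)\le N$. Hence the support of the finite measure $\chi_F\mu$ has at most $N$ points, for otherwise there would be $N+1$ disjoint balls of positive measure. Letting $\varepsilon\searrow0$, we find that $\chi_{\{w\ne0\}}\mu$ is a sum of at most $N$ finite point masses. Since $\mu$ is admissible and $w=0$ q.e. on $\mathcal A_s$, these points are non-polar and belong to $\mathcal B$.

Now (4.2) gives the asserted form of $\langle\nu,z\rangle$ for $|z|\le|w|$. Evaluation at a non-polar point is continuous on $V$ by (F2), so Lemma 3.2 extends the formula to $V(\{w\ne0\})$. Under (P) there are no such points, and $w\in W^{\rm M}(g)$ by Lemma 4.3. ∎

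Letting $N$ grow gives an approximation whose energy is known exactly.

**Corollary 5.2.** *Assume (P) and let $(\nu,w)\in\mathcal N^{\rm C}$. Then there are $h_n\rightharpoonup0$ with $\|h_n\|^2=-\langle\nu,w\rangle$ such that*
$$(\nu+Ah_n,\,w+h_n)\in\mathcal N^{\rm M},\qquad\nu+Ah_n=0\ \text{ on }\{w+h_n\ne0\}.$$

*Proof.* Let $(b_j)$ be dense in $V$. Apply Theorem 5.1 with $g=Aw-\nu$, $w_0=w$ and
$$Lv:=\big(\langle\nu+Aw,v\rangle,\ \mathcal E(b_1,v),\dots,\mathcal E(b_n,v)\big).$$
Write the resulting function as $w+h_n$. Since $Lh_n=0$, we have $0=\langle\nu+Ah_n,w+h_n\rangle=\langle\nu,w\rangle+\|h_n\|^2$. Thus $(h_n)$ is bounded and $h_n$ is orthogonal to $b_1,\dots,b_n$, so $h_n\rightharpoonup0$. ∎

### 5.2 The defect formula

Next, we show that the inequality in Lemma 4.5 (c) is sharp for every pair.

**Theorem 5.3.** *Assume (P) and let $(\nu,w)\in\mathcal N^{\rm weak}$. Then*
$$D(\nu,w)=\inf\ \liminf_{n\to\infty}\|\nu_n-\nu\|\,\|w_n-w\|,$$
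*where the infimum runs over all approximating sequences for $(\nu,w)$ and $\inf\emptyset=\infty$. If $D(\nu,w)<\infty$, the infimum is attained. In particular,*
$$\mathcal N^{\lim}=\{(\nu,w)\in\mathcal N^{\rm weak}\mid D(\nu,w)<\infty\}.$$

*Proof.* The inequality "$\le$" and the inclusion $\mathcal N^{\lim}\subset\mathcal N^{\rm weak}$ follow from Lemma 4.5. Let $D:=D(\nu,w)<\infty$. We construct an approximating sequence with
$$\limsup\|\nu_n-\nu\|^2\le D,\qquad\limsup\|w_n-w\|^2\le D.\tag{5.3}$$

*Step 1: reduction to measures.* Put $\mathcal M:=V_+^\star\cap\bar y^\perp$. By (F5), $z\ge0$ q.e. on $\mathcal A$ if and only if $\langle\sigma,z\rangle\ge0$ for all $\sigma\in\mathcal M$. Consider the convex cone
$$Q:=\{(\sigma-\tau,\,t)\mid\sigma,\tau\in\mathcal M,\ t\ge\langle\sigma,|w|\rangle+\langle\tau,w^-\rangle\}\subset V^\star\times\mathbb R.$$
If $(z,-s)\in Q^\circ$, then $s\ge0$ and $-sw^-\le z\le s|w|$ q.e. on $\mathcal A$. This implies $\langle\nu,z\rangle\le sD$. For $s>0$ we use (4.3), and for $s=0$ we use $\nu=0$ on $\mathcal I$. By the bipolar theorem, $(\nu,D)\in\overline Q$.

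We split each $\tau$ into its restrictions to $\{w<0\}$ and $\{w\ge0\}$, which again belong to $\mathcal M$. For every $\delta>0$, we obtain $\sigma_1,\sigma_2,\sigma_3\in\mathcal M$ such that $\tilde\nu:=\sigma_1-\sigma_2-\sigma_3$ satisfies
$$\|\tilde\nu-\nu\|\le\delta,\qquad\sigma_3(\{w<0\})=0,\qquad t:=\langle\sigma_1+\sigma_2,|w|\rangle\le D+\delta.$$

*Step 2: approximation of $(\tilde\nu,w)$.* For $i=1,2$, we have $(-\sigma_i,|w|)\in\mathcal N^{\rm C}$. Corollary 5.2 gives $h_{i,n}\rightharpoonup0$ with $\|h_{i,n}\|^2=\langle\sigma_i,|w|\rangle$ and
$$\sigma_i-Ah_{i,n}=0\quad\text{on }\mathcal I\text{ and on }\{|w|+h_{i,n}\ne0\}.\tag{5.4}$$
After replacing $(h_{2,n})$ by a subsequence, $\mathcal E(h_{1,n},h_{2,n})\to0$ and $\mathcal E(|h_{1,n}|,|h_{2,n}|)\to0$. Define
$$e_n:=|h_{1,n}|+|h_{2,n}|,\qquad w_n:=(w^+-e_n)^+-(w^--e_n)^+,\qquad\nu_n:=\tilde\nu-Ah_{1,n}+Ah_{2,n}.$$
Then $\nu_n\rightharpoonup\tilde\nu$ and $\|\nu_n-\tilde\nu\|^2\to t$. Moreover, $e_n\rightharpoonup0$ and $\limsup\|e_n\|^2\le t$. By Lemma 3.1 (d), $w_n\rightharpoonup w$ and $\limsup\|w_n-w\|^2\le t$.

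The set $\{w_n\ne0\}=\{|w|>e_n\}$ is contained in $\{|w|+h_{i,n}\ne0\}$ for $i=1,2$. By (5.4), $\nu_n=0$ on $\mathcal I$ and $\nu_n=-\sigma_3\le0$ on $\{w_n\ne0\}$. Since $\{w_n<0\}\subset\{w<0\}$, we also have $\nu_n=0$ on $\{w_n<0\}$. Finally, $|w_n|\le|w|$ vanishes q.e. on $\mathcal A_s$. By Lemma 4.3, $(\nu_n,w_n)\in\mathcal N^{\rm M}$.

*Step 3: diagonal sequence.* The weak topology of $V^\star\times V$ is metrizable on bounded sets. Letting $\delta\searrow0$, we can therefore select a sequence in $\mathcal N^{\rm M}$ that converges weakly to $(\nu,w)$ and satisfies (5.3). By Lemma 4.4, its $n$-th member is within $1/n$ of a Fréchet normal at a point within $1/n$ of $(\bar y,\bar\lambda)$. These normals form the required sequence. ∎

### 5.3 Comparison of the cones

**Theorem 5.4.** *If $\operatorname{cap}(\mathcal B)=0$, all five cones coincide. If $\operatorname{cap}(\mathcal B)>0$, then*
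$$\mathcal N^{\rm strong}\subsetneq\mathcal N^{\rm M}\subsetneq\mathcal N^{\rm C}\subsetneq\mathcal N^{\lim}\subsetneq\mathcal N^{\rm weak}\qquad\text{under (P)},$$
$$\mathcal N^{\rm strong}\subsetneq\mathcal N^{\rm M}=\mathcal N^{\lim}\subsetneq\mathcal N^{\rm C}\subsetneq\mathcal N^{\rm weak}\qquad\text{under (E)}.$$

*Proof.* Section 4 gives $\mathcal N^{\rm strong}\subset\mathcal N^{\rm M}\subset\mathcal N^{\rm C}\subset\mathcal N^{\rm weak}$ and $\mathcal N^{\rm M}\subset\mathcal N^{\lim}\subset\mathcal N^{\rm weak}$. If $\mathcal B$ is polar, then $\mathcal K(\bar y,\bar\lambda)=V(\mathcal I)$ and $\mathcal N^{\rm strong}=\mathcal N^{\rm weak}$. Under (E), Lemma 4.5 (d) gives $\mathcal N^{\lim}\subset\mathcal N^{\rm M}$. Under (P), Corollary 5.2 and Lemma 4.4 give $\mathcal N^{\rm C}\subset\mathcal N^{\lim}$.

Let $\operatorname{cap}(\mathcal B)>0$. Choose $v\in V$ with $0\le v\le1$ and $\{v>0\}=X\setminus\mathcal A_s$. Choose a non-zero $\sigma\in V_+^\star$ carried by a compact subset of $\mathcal B$. Then $\langle\sigma,v\rangle>0$. As in [Harder, G. Wachsmuth, 2017, Theorem 5.7], the sign conditions show
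$$(0,-v)\in\mathcal N^{\rm M}\setminus\mathcal N^{\rm strong},\qquad(\sigma,-v)\in\mathcal N^{\rm C}\setminus\mathcal N^{\rm M},\qquad(\sigma,v)\in\mathcal N^{\rm weak}\setminus\mathcal N^{\rm C}.$$
Now assume (P). Since $D(\sigma,v)=\langle\sigma,v\rangle<\infty$, the last pair belongs to $\mathcal N^{\lim}$.

Suppose that $\mathcal N^{\lim}=\mathcal N^{\rm weak}$. Then $D(\cdot,-v)$ is finite on the Banach space $V(\mathcal I)^\perp\subset V^\star$. The uniform boundedness principle gives $D(\nu,-v)\le C\|\nu\|$ on this space.

By (P), the finite measure $\sigma$ has no atoms. So there is a Rademacher sequence $\phi_n$ with $|\phi_n|=1$ that tends to zero weak-$\star$ in $L^\infty(\sigma)$. The map $V\to L^1(\sigma)$ is compact, because $z_n\rightharpoonup0$ implies $\langle\sigma,|z_n|\rangle\to0$. Hence $\phi_n\sigma\to0$ in norm in $V(\mathcal I)^\perp$. However, testing (4.3) with $z=v\varphi$, where $\varphi\in V\cap C_c(X)$ and $|\varphi|\le1$, gives $D(\phi_n\sigma,-v)\ge\int v\,d\sigma>0$. This is a contradiction. ∎

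### 5.4 Comparison of the stationary points

We call $U_{\rm ad}$ finite-dimensional if it lies in a finite-dimensional affine subspace.

**Theorem 5.5.** *In (a) and (b), let $(\bar y,\bar u,\bar\lambda)$ be feasible and assume (P).*

*(a) Let $U_{\rm ad}$ be finite-dimensional. Then the point is M-stationary if and only if it is C-stationary. It is limiting stationary if and only if it is weakly stationary.*

*(b) For general $U_{\rm ad}$, the point is C-stationary if and only if it is M-stationary for each control set $U_{\rm ad}\cap(\bar u+U)$, where $U\subset L^2(m)$ is a finite-dimensional subspace.*

*(c) Let $(\bar y,\bar\lambda)\in\mathbb K$ with $\operatorname{cap}(\mathcal B)>0$, and assume (P) or (E). Let $\mathcal N^\sharp\subsetneq\mathcal N^\flat$ be adjacent cones in Theorem 5.4. Then there are $f$, a linear $J$ and a closed subspace $U_{\rm ad}$ for which $(\bar y,0,\bar\lambda)$ is $\flat$-stationary but not $\sharp$-stationary. Except for the two pairs in (a), $U_{\rm ad}$ can be taken finite-dimensional.*

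*Proof.* In (a) and (b), put $g:=J_y(\bar y,\bar u)$.

(a): Let $U_{\rm ad}\subset\bar u+U$ with $\dim U<\infty$, and let $\Pi$ be the orthogonal projection of $L^2(m)$ onto $U$. The second condition in (1.2) depends on $w$ only through $\Pi w$. So the first equivalence is Theorem 5.1 with $L=\Pi$.

For the second, let $w\in W^{\rm weak}(g)$ and $\nu:=Aw-g\in V(\mathcal I)^\perp$. Put $O:=X\setminus\mathcal A_s$, and define $G:V^\star\to V(O)$ by $\mathcal E(G\xi,z)=\langle\xi,z\rangle$ for all $z\in V(O)$. Then $w=G(g+\nu)$.

Let $\mathcal M=V^\star_+\cap\bar y^\perp$ as before. By (F5), the annihilator of $\mathcal M-\mathcal M$ is $V(\mathcal I)$, so this subspace is dense in $V(\mathcal I)^\perp$. Since $\Pi G$ has finite rank, there are $\sigma,\tau\in\mathcal M$ with $\Pi G(\sigma-\tau)=\Pi G\nu$.

Set $w':=G(g+\sigma-\tau)$ and $\nu':=Aw'-g$. Then $\Pi w'=\Pi w$ and $\nu'=\sigma-\tau$ on $O$. In particular, $(\nu',w')\in\mathcal N^{\rm weak}$. Every $z$ in the definition of $D(\nu',w')$ belongs to $V(O)$. Hence $D(\nu',w')\le\langle\sigma+\tau,|w'|\rangle<\infty$, and $w'\in W^{\lim}(g)$ by Theorem 5.3.

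(b): C-stationarity passes to smaller control sets, so (a) gives "only if". For the converse, consider
$$W_U:=\{w\in W^{\rm C}(g)\mid(w+J_u(\bar y,\bar u),\,u-\bar u)_{L^2}\ge0\ \ \forall u\in U_{\rm ad}\cap(\bar u+U)\}.$$
These sets are non-empty and compact in $L^2(m)$, and $W_{U_1+U_2}\subset W_{U_1}\cap W_{U_2}$. They therefore have a common element, and it satisfies (1.2).

(c): Take $(\nu,w)\in\mathcal N^\flat\setminus\mathcal N^\sharp$ and put
$$g:=Aw-\nu,\qquad f:=A\bar y+\bar\lambda,\qquad J(y,u):=\langle g,y\rangle-(w,u)_{L^2}.$$
For every closed subspace $U_{\rm ad}=U$, the point $(\bar y,0,\bar\lambda)$ is $\flat$-stationary. It is $\sharp$-stationary if and only if $W^\sharp(g)\cap(w+U^\perp)\ne\emptyset$. Since $w\notin W^\sharp(g)$, this fails for $U=L^2(m)$.

Outside the two exceptional cases, $W^\sharp(g)$ is compact in $L^2(m)$ by Section 4.4. The compact sets $W^\sharp(g)\cap(w+U^\perp)$ with $\dim U<\infty$ are directed downwards and have empty intersection. So one of them is empty. ∎

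### 5.5 Limits of local minimizers

A *perturbation* of (1.1) is a sequence of problems with data $(J_n,f_n,U_{\rm ad})$, where $f_n\to f$ in $V^\star$, each $J_n$ is continuously Fréchet differentiable, and $J_n'-J'\to0$ uniformly on $V\times L^2(m)$. We say that a point is *approximated* by points of a given type if, for some perturbation, the $n$-th problem has a feasible point of this type and these points converge to it in norm.

**Theorem 5.6.** *Let $(\bar y,\bar u,\bar\lambda)$ be feasible. Assume either (P) and $\sharp={\rm C}$, or (E) and $\sharp={\rm M}$. Then the following are equivalent.*

*(i) The point is $\sharp$-stationary.*

*(ii) It is approximated by strongly stationary strict local minimizers.*

*(iii) It is approximated by local minimizers.*

*(iv) It is approximated by $\sharp$-stationary points.*

*Proof.* We begin with an observation that does not use (P). Suppose that $\mathbb K\ni(y_n,\lambda_n)\to(\bar y,\bar\lambda)$ and $U_{\rm ad}\ni u_n\to\bar u$. Suppose that $(\nu_n,w_n)\in\mathcal N^\sharp(y_n,\lambda_n)$ and $\xi_n\in\mathcal N_{U_{\rm ad}}(u_n)$ satisfy
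$$Aw_n-\nu_n\to J_y(\bar y,\bar u)\ \text{ in }V^\star,\qquad-w_n-\xi_n\to J_u(\bar y,\bar u)\ \text{ in }L^2(m).\tag{5.5}$$
Then $(\bar y,\bar u,\bar\lambda)$ is $\sharp$-stationary. Indeed, by (4.1), a subsequence of $(w_n)$ converges weakly in $V$ and strongly in $L^2(m)$. Lemma 4.5 (b) or (d) and the closed graph of $\mathcal N_{U_{\rm ad}}$ give (1.2).

This proves (iv)$\Rightarrow$(i). The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv): It suffices to show that every local minimizer $(\bar y,\bar u,\bar\lambda)$ of a problem of the form (1.1) is C-stationary, and M-stationary under (E). For the model case, compare [Schiela, D. Wachsmuth, 2013; G. Wachsmuth, 2016].

The solution map $S:V^\star\to V$ of the obstacle problem is $1$-Lipschitz, and $y=S(Ay+\lambda)$ on $\mathbb K$. Thus $\|y-S(u+f)\|\le\|Ay+\lambda-u-f\|$ for $(y,\lambda)\in\mathbb K$. If $c$ is a local Lipschitz constant of $J$, the point is therefore a local minimizer of
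$$J(y,u)+c\,\|Ay+\lambda-u-f\|\qquad\text{subject to }(y,\lambda)\in\mathbb K,\ u\in U_{\rm ad}.$$

We apply the fuzzy sum rule [Mordukhovich, 2006, Theorem 2.33]. It states that at a local minimizer of the sum of a locally Lipschitz and a lower semicontinuous function on a Hilbert space, the summands have Fréchet subgradients at arbitrarily close points whose sum is arbitrarily small. We obtain points $(y_n,u_n,\lambda_n)\to(\bar y,\bar u,\bar\lambda)$, normals $(\nu_n,w_n)\in\widehat{\mathcal N}(y_n,\lambda_n)$ and $\xi_n\in\mathcal N_{U_{\rm ad}}(u_n)$, and $p_n\in V$ with $\|p_n\|\le c$, such that
$$J_y(\bar y,\bar u)+Ap_n+\nu_n\to0,\qquad p_n+w_n\to0,\qquad J_u(\bar y,\bar u)-p_n+\xi_n\to0$$
in $V^\star$, $V$ and $L^2(m)$, respectively. This gives (5.5).

(i)$\Rightarrow$(ii): Let $w$ satisfy (1.2) and put $\xi:=-w-J_u(\bar y,\bar u)$. Apply Lemma 4.4, preceded by Corollary 5.2 in case (P). We obtain $(y_n,\lambda_n)\to(\bar y,\bar\lambda)$ and $(\nu_n,w_n)\in\widehat{\mathcal N}(y_n,\lambda_n)$ with
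$$g_n:=Aw_n-\nu_n\to J_y(\bar y,\bar u)\ \text{ in }V^\star,\qquad w_n\to w\ \text{ in }L^2(m).$$
Put $f_n:=Ay_n+\lambda_n-\bar u$, so that $f_n\to f$. Add a linear functional to $J$ such that the sum $\tilde J_n$ satisfies $\tilde J_n'(y_n,\bar u)=(g_n,-w_n-\xi)$. These linear functionals tend to zero, and $(y_n,\bar u,\lambda_n)$ is strongly stationary for $(\tilde J_n,f_n,U_{\rm ad})$.

Fix $n$. Let $(y,u,\lambda)$ be feasible for this problem and put $r:=\|(y-y_n,u-\bar u)\|_{V\times L^2(m)}$. We have $u-\bar u=A(y-y_n)+\lambda-\lambda_n$, and in particular $\|\lambda-\lambda_n\|\le Cr$. Hence
$$\tilde J_n'(y_n,\bar u)(y-y_n,u-\bar u)=-\langle\nu_n,y-y_n\rangle-\langle\lambda-\lambda_n,w_n\rangle-(\xi,u-\bar u)_{L^2}\ge-o(r).$$
So there is a continuous non-decreasing function $\omega$ with $\omega(0)=0$ and $\tilde J_n(y,u)-\tilde J_n(y_n,\bar u)\ge-r\,\omega(r)$ for small $r$. Define
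$$\theta(r):=\int_0^r\min\{1/n,\ 2\omega(2t)+t\}\,dt,\qquad J_n(y,u):=\tilde J_n(y,u)+\theta\big(\|(y-y_n,u-\bar u)\|\big).$$
The added term is continuously differentiable, since the norm is a Hilbert norm and $\theta'(0)=0$. Its derivative is bounded by $1/n$ and vanishes at $(y_n,\bar u)$. For small $r$, we have $\theta(r)\ge r\,\omega(r)+r^2/2$. Thus $(y_n,\bar u,\lambda_n)$ is a strongly stationary strict local minimizer for $(J_n,f_n,U_{\rm ad})$. ∎

If all points of $X$ are polar, C-stationarity is therefore the strongest necessary optimality condition that is preserved under such limits. By Theorem 5.5 (c), M-stationarity is then not preserved in general.

## 6 Conclusion

For $H_0^1(\Omega)$ with $d\ge2$, and more generally under (P), the five multiplier cones form one chain, which is strict if the biactive set has positive capacity. With finitely many controls, exactly two of the four gaps disappear at the level of stationary points. Perturbations of the data single out C-stationarity under (P) and M-stationarity under (E).

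We have not addressed whether M-stationarity is a necessary condition under (P) for infinite-dimensional $U_{\rm ad}$. Two further questions arise from the proofs.

- What replaces the defect formula if neither (P) nor (E) holds? Lemma 4.5 (c) and the first part of Theorem 5.1 remain valid in that case.
- Does Theorem 5.6 remain true if $f_n-f$ is required to tend to zero in $L^2(m)$?
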